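# Exact Minimax Error of Broadcast and Incremental Distributed Optimization under a Prescribed Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator and finitely many users each hold a smooth, strongly convex function and a fixed point set in an infinite-dimensional Hilbert space. They seek the minimizer of the sum of the functions over the intersection of the sets. We determine the smallest worst-case distance to this minimizer that a black-box method can reach under a communication schedule prescribed in advance. We assume that the minimizer lies in a known ball, that Lagrange multipliers exist with a known nondegenerate bound on their Gram matrix, and that each participant can project onto its own set or solve its own proximal subproblem. For every finite schedule, the squared minimax error equals the value of an explicit semidefinite program. After $n$ repetitions of a schedule that visits every participant, the minimax error is $(\Phi/\mu+o(1))/n$, where $\mu$ is the total strong convexity constant. When subnetworks work in parallel and are traversed incrementally, $\Phi$ is a sum of weighted trace norms of partial sums of the multipliers. For an isotropic Gram bound and subnetworks of $K$ users with fixed processing orders, the best acceleration over broadcasting is asymptotic to $(\pi/2)\sqrt K/\log K$. If $K$ is even and the orders instead run through all possibilities in a prescribed cycle, the acceleration is less than $4$.

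**Key words.** broadcast optimization, incremental optimization, fixed point, minimax error, resolvent splitting, semidefinite programming

**AMS subject classifications.** 47H05, 65K05, 68Q25, 90C22, 90C25

## 1. Introduction

We study a network with an operator, indexed by $0$, and users $1,\dots,I$. Participant $i\in\mathcal N:=\{0,\dots,I\}$ holds a private strongly convex function $f_i$ and a private firmly nonexpansive mapping $T_i$ on a Hilbert space $H$. Their common task is to

$$\text{minimize }\sum_{i\in\mathcal N}f_i(x)\quad\text{subject to } x\in\bigcap_{i\in\mathcal N}\operatorname{Fix}(T_i).\tag{1.1}$$

There are two basic ways to organize a round of computation.

(I) In a *broadcast* round, all participants work simultaneously, and the operator pools their results.

(II) In an *incremental* round, they work one after another, and each can use the results of its predecessors.

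Iiduka and Hishinuma [11] combined the two. They divided the users into subnetworks that work simultaneously and are each traversed incrementally. They proved strong convergence for processing orders that are chosen once and then kept, and they observed numerically that larger subnetworks need fewer rounds. Their work leaves two questions.

(i) How much acceleration can a given combination of broadcast and incremental communication provide, and which method achieves it?

(ii) What is gained or lost when the processing orders change between rounds [11, Remark 3.1]?

We answer these questions for schedules prescribed in advance. The relevant data are the multipliers $b_i$, each of which is the sum of $\nabla f_i$ and a normal to $\operatorname{Fix}(T_i)$ at the solution. We assume that they exist, that their Gram matrix is bounded by a given nondegenerate matrix $G$, and that the solution lies in a given ball. We also assume that each participant can solve its own proximal subproblem or that $T_i$ is a projection. In an infinite-dimensional space, we prove the following.

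- For every finite schedule, the squared minimax error over all black-box methods, randomized or not, **equals** the value of a semidefinite program (Theorem 3.1). The schedule may contain changing orders, delays, and repeated visits.
- For a periodic schedule that visits every participant, the minimax error after $n$ periods is $(\Phi/\mu+o(1))/n$. Here $\mu$ is the sum of the strong convexity constants, and $\Phi$ is computed from $G$ and a single period (Theorem 3.2). When the $T_i$ are projections, one gradient and one projection per visit suffice to reach this constant.
- For the networks of [11], $\Phi$ has an explicit geometric expression (Theorem 4.1). For isotropic $G$ and subnetworks of $K$ users, fixed orders accelerate broadcasting by a factor asymptotic to $(\pi/2)\sqrt K/\log K$. For even $K$, cycling through all orders reduces this factor to less than $4$ (Corollaries 4.1 and 4.2).

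The closest lower bounds are those of Arjevani and Shamir [2] for communication rounds and those of Woodworth and Srebro [19] for finite sums with proximal oracles. They determine orders of magnitude for the objective error, and they do not give the value of an individual schedule. The description of parallel computation by a dependency graph is taken from [20]. Analyses of shuffling methods, such as [12, 15], bound the errors of particular iterations, and partial sums of gradients at the solution already appear in [15].

Our algorithms are resolvent splittings with triangular coefficient matrices, as in [1, 5, 14, 18]. Bassett and Barkley [3] use semidefinite programming to select a method within such a family. Here we prove optimality among all methods. Exact complexity results are known for one monotone operator [17], and the optimal leading constant for proximal minimization of a sum of two functions is treated in [7]. To our knowledge, no exact result was available for an arbitrary number of participants and an arbitrary schedule.

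We use several established ideas: Gram matrix formulations of worst-case problems [9], the conversion of multipliers of orthogonality constraints into step sizes [8], the acceleration of splitting methods by varying their step sizes [6], and the concealment of constraints by a random isometry and a small margin [19]. The main new step is Lemma 3.3. It turns every strictly feasible point of our semidefinite program into a problem of the form (1.1) that is hard for all methods.

Section 2 describes the model. Section 3 states the algorithms and proves their optimality. Section 4 applies the results to networks composed of subnetworks, and section 5 lists the remaining questions.

## 2. Mathematical preliminaries

### 2.1. Notation

Throughout, $H$ is a separable, infinite-dimensional real Hilbert space. The projection onto a closed convex set $C$ is $P_C$, and its normal cone is $N_C$. We write $\mathbf 1$ for a vector of ones, $\preceq$ for the semidefinite order, and $\|\cdot\|_1$ for the trace norm.

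For a finite family $b=(b_i)$ in $H$, put $\operatorname{Gram}(b):=(\langle b_i,b_j\rangle)_{i,j}$. Real matrices act on such families in the natural way, and $\langle a,b\rangle:=\sum_i\langle a_i,b_i\rangle$. For $\Lambda\succ0$, put $\|b\|_{\Lambda^{-1}}^2:=\langle b,\Lambda^{-1}b\rangle$.

A quadratic form in real variables extends to variables in $H$ when products are replaced by inner products. Identities and inequalities between forms remain valid under this extension, as one sees by expanding in an orthonormal basis.

### 2.2. Definitions and propositions

A mapping $T$ is *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y\in H$. Its fixed point set is closed and convex. Projections are firmly nonexpansive.

**Proposition 2.1** (see [4]). *Let $f$ be $\alpha$-strongly convex with an $L$-Lipschitz gradient, and let $C$ be nonempty, closed, and convex.*

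(i) *If $g\in\nabla f(x)+N_C(x)$ and $g'\in\nabla f(x')+N_C(x')$, then $\langle g-g',x-x'\rangle\ge\alpha\|x-x'\|^2$.*

(ii) *The function $\varphi:=f-\frac\alpha2\|\cdot\|^2$ satisfies $\langle\nabla\varphi(x)-\nabla\varphi(x'),x-x'\rangle\ge L^{-1}\|\nabla\varphi(x)-\nabla\varphi(x')\|^2$.*

**Proposition 2.2** (see [13, section 8.6]). *Let $D$ be a convex subset of a Euclidean space, $c$ a linear function, and $\mathcal A$ an affine map into the symmetric matrices. Suppose that $\mathcal A(u_0)\succ0$ for some $u_0\in D$. If the left-hand side below is finite, then*

$$\inf\{c(u):u\in D,\ \mathcal A(u)\succeq0\}=\max_{X\succeq0}\ \inf_{u\in D}\{c(u)-\operatorname{tr}(X\mathcal A(u))\}.$$

Taking convex combinations with $u_0$ shows that the infimum on the left is approached by points with $\mathcal A(u)\succ0$.

**Proposition 2.3.** *Let $W'\subset W$ be finite-dimensional Hilbert spaces, and let $U$ be a uniformly distributed linear isometry from $W$ into a $d$-dimensional subspace of $H$, where $d>\dim W$. Let $z\in H$ be a function of $U|_{W'}$ and of a random seed independent of $U$, with $\|z\|\le R$. Then every $a\in W$ orthogonal to $W'$ satisfies*

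$$\mathbb E\langle Ua,z\rangle^2\le\frac{\|a\|^2R^2}{d-\dim W}.$$

*Proof.* Given the seed and $U|_{W'}$, the vector $Ua$ is uniformly distributed on a sphere of radius $\|a\|$ in a subspace of dimension $d-\dim W'$. ∎

### 2.3. Main problem

Fix $I\ge1$ and constants $0<\alpha_i\le L$ $(i\in\mathcal N)$. Put $\mu:=\sum_i\alpha_i$.

**Problem 2.1.** *Find the solution $x^\star$ of* (1.1) *under the following assumptions.*

(A1) *Each $T_i$ is firmly nonexpansive, with $C_i:=\operatorname{Fix}(T_i)$, and $\bigcap_iC_i\ne\emptyset$.*

(A2) *Each $f_i$ is $\alpha_i$-strongly convex and has an $L$-Lipschitz gradient.*

(A3) *There are multipliers $b_i\in\nabla f_i(x^\star)+N_{C_i}(x^\star)$ with $\sum_ib_i=0$.*

Assumption (A3) is not made in [11]. It holds, for example, when the $C_i$ are polyhedral or have a common interior point.

Fix $R>0$ and a matrix $G\succeq0$, indexed by $\mathcal N$, whose kernel is exactly $\mathbb R\mathbf 1$. We call such a matrix *nondegenerate*. Let $\mathcal P(G,R)$ consist of the instances of Problem 2.1 with $\|x^\star\|\le R$ that have multipliers satisfying $\operatorname{Gram}(b)\preceq G$. Every instance of Problem 2.1 belongs to such a class. The origin plays the role of the initial point.

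**Definition 2.1.** A *schedule* is a finite partially ordered set $(V,\le)$ of *visits*, with an owner $i(v)\in\mathcal N$ for each $v\in V$. Any two visits with the same owner are comparable.

The relation $u<v$ means that the results of visit $u$ are available at visit $v$. Thus a broadcast round is an antichain, and an incremental round is a chain. We write $\bar V:=V\cup\{\infty\}$, where $\infty$ is a new greatest element representing the output.

An *oracle call* of participant $i$ evaluates $f_i$, $\nabla f_i$, or $T_i$ at a point, or it returns

$$J_i(r,m):=\operatorname*{argmin}_{x\in C_i}\Big\{f_i(x)+\frac m2\|x\|^2-\langle r,x\rangle\Big\}\qquad(r\in H,\ m>-\alpha_i).\tag{2.1}$$

Subproblem (2.1) requires no communication. It can be solved in the limit by the hybrid steepest descent method [21], and we treat its solution as exact. If $T_i$ is a projection, this call can be dispensed with (Remark 3.1).

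**Definition 2.2.** A *method* for $V$ makes at most $q$ adaptive oracle calls of participant $i(v)$ at each visit $v$, where $q$ is any finite number chosen with the method. Each call is a measurable function of a shared random seed, the answers at visits $u<v$, and the earlier answers at $v$. The output $\hat x$ is a measurable function of the seed and all answers. The method may depend on $V$, $G$, $R$, $L$, and the $\alpha_i$.

Our aim is to determine the minimax error

$$\operatorname{Err}(V):=\inf_{\text{methods}}\ \sup_{\mathcal P(G,R)}\mathbb E\|\hat x-x^\star\|.$$

Memory and message sizes are unrestricted. The schedule is fixed before the supremum is taken.

## 3. Proposed algorithms and their optimality

A matrix $M$ indexed by a partially ordered set is *adapted* if $M_{vu}=0$ unless $u\le v$.

**Algorithm 3.1.**

Step 0. Choose weights $\omega_v>0$ $(v\in V)$ and an adapted matrix $M$ on $\bar V$ with $M_{vv}+\omega_v\alpha_{i(v)}>0$ $(v\in V)$ and $M_{\infty\infty}>0$.

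Step 1. At visit $v$, participant $i(v)$ computes

$$x_v:=J_{i(v)}\Big(-\frac1{\omega_v}\sum_{u<v}M_{vu}x_u,\ \frac{M_{vv}}{\omega_v}\Big).$$

Step 2. The operator returns $x_\infty:=-M_{\infty\infty}^{-1}\sum_{u\in V}M_{\infty u}x_u$.

A *configuration* for $V$ consists of vectors $x$, $(b_i)_{i\in\mathcal N}$, and $(y_v)_{v\in\bar V}$ in a Hilbert space such that

$$\|x\|\le R,\qquad\sum_ib_i=0,\qquad\operatorname{Gram}(b)\preceq G,\tag{3.1}$$

$$\langle y_v,x-y_u\rangle=0\qquad(u\le v\text{ in }\bar V),\tag{3.2}$$

$$\langle y_v,b_{i(v)}\rangle\ge\alpha_{i(v)}\|y_v\|^2\qquad(v\in V).\tag{3.3}$$

One may think of $y_v$ as the part of the solution that is still unknown after visit $v$. Maximizing $\|y_\infty\|^2$ under these conditions is a semidefinite program in the Gram matrix of $(x,b,y)$.

**Theorem 3.1.** *Let $G$ be nondegenerate and $R>0$. For every schedule $V$, the minimax error on $\mathcal P(G,R)$ is*

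$$\operatorname{Err}(V)=\max\{\|y_\infty\|:(x,b,y)\text{ is a configuration for }V\}.$$

*With suitable parameters, Algorithm* 3.1 *comes arbitrarily close to this value. The lower bound already holds for instances with $f_i=\frac{\alpha_i}2\|\cdot\|^2$ and $T_i=P_{C_i}$.*

We turn to periodic schedules. Suppose that every participant owns a visit in $V$. Let $V^n$ consist of $n$ copies of $V$, called *periods*, in which every visit of a period precedes every visit of the next.

A *flag* for a family $b=(b_i)$ consists of a unit vector $e$ orthogonal to all $b_i$ and vectors $(p_v)_{v\in V}$ with

$$\langle p_v,e-p_u\rangle=0\qquad(u\le v\text{ in }V).$$

Taking $u=v$ shows that $\|p_v\|\le1$. Define

$$\Phi(V,b):=\max_{\text{flags}}\ \sum_i\ \min_{v:\,i(v)=i}\langle p_v,b_i\rangle.\tag{3.4}$$

This number depends on $b$ only through its Gram matrix, so we also write $\Phi(V,G)$.

A *design* is a pair $(M,\rho)$ in which $M$ is adapted to $V$, $\Lambda:=M+M^\top\succ0$, and the numbers $\rho_v>0$ sum to $1$ over the visits of each participant. Put

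$$b^\rho:=(\rho_vb_{i(v)})_{v\in V},\qquad\Phi_{M,\rho}(b):=\|M\mathbf 1\|_{\Lambda^{-1}}\|b^\rho\|_{\Lambda^{-1}}.$$

The square of $\Phi_{M,\rho}(b)$ is linear and nondecreasing in $\operatorname{Gram}(b)$. Lemma 3.4 shows that the infimum of $\Phi_{M,\rho}(b)$ over designs is $\Phi(V,b)$.

Given $\rho$, put $f_v:=\rho_vf_{i(v)}$, $\alpha_v:=\rho_v\alpha_{i(v)}$, $C_v:=C_{i(v)}$, and $T_v:=T_{i(v)}$. The next algorithm stores only an estimate $z$ of $x^\star$ and an estimate $w$ of $b^\rho$ between periods.

**Algorithm 3.2.**

Step 0. Set $z:=0$ and $w:=0$. For each period, choose weights $\omega_v>0$, an adapted matrix $A$ with positive diagonal, and a linear map $\Gamma:\mathbb R^V\to\mathbb R\times\mathbf 1^\perp$.

Step 1. At visit $v$, put $r_v:=w_v-\omega_v^{-1}\sum_{u<v}A_{vu}d_u$ and $m_v:=A_{vv}/\omega_v$. Compute

$$x_v:=\operatorname*{argmin}_{x\in C_v}\Big\{f_v(x)+\frac{m_v}2\|x-z\|^2-\langle r_v,x\rangle\Big\}\tag{P}$$

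or, in the variant for projections $T_i$,

$$x_v:=T_v\Big(z+\frac{r_v-\nabla f_v(z)}{m_v+\alpha_v}\Big).\tag{G}$$

Put $d_v:=x_v-z$.

Step 2. The operator replaces $(z,w)$ by $(z,w)+\Gamma d$ and starts the next period at Step 1.

The parameters are specified in subsection 3.2 and can be computed in advance. Let $z_n$ be the value of $z$ after $n$ periods.

**Theorem 3.2.** *Let $G$ be nondegenerate and $R>0$, and suppose that every participant owns a visit in $V$.*

(i) *The minimax error on $\mathcal P(G,R)$ satisfies*

$$\lim_{n\to\infty}n\operatorname{Err}(V^n)=\frac{\Phi(V,G)}{\mu}.$$

(ii) *For every $\epsilon>0$ and all sufficiently large $n$, there are parameters for which Algorithm* 3.2 *with step* (P) *satisfies $\|z_n-x^\star\|\le(\Phi(V,G)/\mu+\epsilon)/n$ throughout $\mathcal P(G,R)$. The same holds with step* (G) *on the instances whose $T_i$ are projections.*

(iii) *For every design $(M,\rho)$, there is a sequence of parameters, independent of $G$ and $R$, for which Algorithm* 3.2 *with step* (P) *satisfies*

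$$\|z_n-x^\star\|^2\le\frac{9\,\Phi_{M,\rho}(b)^2/\mu^2+\|x^\star\|^2}{(n+1)^2}\qquad(n\ge0)$$

*on every instance of Problem* 2.1 *and for every choice of multipliers $b$.*

### 3.1. Proof of Theorem 3.1

Let $E^*$ be the maximum in Theorem 3.1. It is attained: (3.2) gives $\|y_v\|\le\|x\|$, so the Gram matrices of configurations form a nonempty compact set.

**Lemma 3.1.** *For every $\epsilon>0$, Algorithm* 3.1 *has parameters for which $\|x_\infty-x^\star\|^2\le(E^*)^2+\epsilon$ on $\mathcal P(G,R)$.*

*Proof.* For $\omega\ge0$ and $M$ adapted to $\bar V$, define

$$\mathcal L(x,b,y):=\|y_\infty\|^2+\sum_{v\in V}\omega_v\big(\langle y_v,b_{i(v)}\rangle-\alpha_{i(v)}\|y_v\|^2\big)+\sum_{u\le v}M_{vu}\langle y_v,x-y_u\rangle.$$

Minimize $rR^2+\operatorname{tr}(QG)$ over $\omega\ge0$, adapted $M$, $r\ge0$, and $Q\succeq0$, subject to positive semidefiniteness of the form

$$r\|x\|^2+\langle b,Qb\rangle-\mathcal L(x,b,y)\tag{3.5}$$

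on $\mathbb R\times\mathbf 1^\perp\times\mathbb R^{\bar V}$. For $\omega=\mathbf 1$ and $M=2\,\mathrm{Id}$, the restriction of (3.5) to $x=0$, $b=0$ is positive definite. Hence (3.5) is positive definite when $r$ and $Q$ are large, and Proposition 2.2 applies.

A dual variable is the Gram matrix of vectors $(x,b,y)$ with $\sum_ib_i=0$. The Lagrangian is

$$r(R^2-\|x\|^2)+\operatorname{tr}\big(Q(G-\operatorname{Gram}(b))\big)+\mathcal L(x,b,y).$$

Its infimum is $\|y_\infty\|^2$ if $(x,b,y)$ is a configuration, and $-\infty$ otherwise. The optimal value is therefore $(E^*)^2$.

Choose a point with objective value at most $(E^*)^2+\epsilon$ for which $\omega>0$ and (3.5) is positive definite. The coefficients of $\|y_v\|^2$ in (3.5) give $M_{vv}+\omega_v\alpha_{i(v)}>0$ and $M_{\infty\infty}>1$. Thus Algorithm 3.1 is well defined.

Run it on an instance with multipliers $b$ satisfying $\operatorname{Gram}(b)\preceq G$, and put $y_v:=x^\star-x_v$. The optimality condition of (2.1) gives

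$$g_v:=-\omega_v^{-1}\sum_{u\le v}M_{vu}x_u\in\nabla f_{i(v)}(x_v)+N_{C_{i(v)}}(x_v).$$

Step 2 gives $\sum_{u\in\bar V}M_{\infty u}x_u=0$. By Proposition 2.1(i),

$$\mathcal L(x^\star,b,y)=\|y_\infty\|^2+\sum_{v\in V}\omega_v\big(\langle y_v,b_{i(v)}-g_v\rangle-\alpha_{i(v)}\|y_v\|^2\big)\ge\|y_\infty\|^2.$$

Since (3.5) is nonnegative, $\|y_\infty\|^2\le rR^2+\operatorname{tr}(QG)$. ∎

Call a configuration *strict* if every inequality in (3.3) is strict.

**Lemma 3.2.** *The supremum of $\|y_\infty\|$ over strict configurations is $E^*$.*

*Proof.* The Gram matrices of configurations form a convex set, and (3.3) is linear in the Gram matrix. It therefore suffices to find one strict configuration.

List $V$ as $v_1,\dots,v_k$ in a way compatible with $\le$. For orthonormal vectors $\varepsilon_0,\dots,\varepsilon_k$, put

$$x:=\sum_{j=0}^k\varepsilon_j,\qquad y_{v_t}:=\sum_{j=t}^k\varepsilon_j,\qquad y_\infty:=0.$$

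Then (3.2) holds. Start from $b=0$, and treat $t=k,k-1,\dots,1$ in turn. Make the $t$th coordinate of $b_{i(v_t)}$ so large that (3.3) is strict at $v_t$, and give another participant the opposite $t$th coordinate. This does not affect the inequalities at $v_{t+1},\dots,v_k$, and it preserves $\sum_ib_i=0$.

Since $G$ is positive definite on $\mathbf 1^\perp$, multiplying all vectors by a small positive number yields (3.1). ∎

**Lemma 3.3.** *Let $(x,b,y)$ be a strict configuration. Every method has worst-case expected error at least $\|y_\infty\|$ on the instances in $\mathcal P(G,R)$ with $f_i=\frac{\alpha_i}2\|\cdot\|^2$ and $T_i=P_{C_i}$.*

*Proof.* We may assume that $y_\infty\ne0$. Let $W$ be the span of the configuration. For $v\in\bar V$, let $P_v$ be the orthogonal projection of $W$ onto the orthogonal complement of $\operatorname{span}\{y_u:u\ge v\}$. The ranges of the $P_v$ increase with $v$, and (3.2) gives $P_vx=x-y_v$.

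Put $\nu_i:=b_i-\alpha_ix$. Since $\langle x,y_v\rangle=\|y_v\|^2$, strictness means that $\langle\nu_{i(v)},y_v\rangle>0$. Equivalently,

$$\langle P_v\nu_{i(v)},x\rangle<\langle\nu_{i(v)},x\rangle\qquad(v\in V).\tag{3.6}$$

*The instance.* Fix $i$, and let $v_1<\dots<v_k$ be its visits, where $k=0$ is allowed. Define

$$a_{i,j}:=P_{v_j}\nu_i\quad(1\le j\le k),\qquad a_{i,k+1}:=\nu_i,\qquad c_{i,j}:=\langle\nu_i,x\rangle-(k+1-j)\delta.$$

By (3.6), we can choose $\delta>0$ so small that $\langle a_{i,j},x\rangle\le c_{i,j}$ for all $i$ and $j$. Equality holds for $j=k+1$.

Let $U$ be the random isometry of Proposition 2.3. Put

$$C_{i,j}:=\{z\in H:\|z\|\le R,\ \langle Ua_{i,l},z\rangle\le c_{i,l}\ (1\le l\le j)\},\qquad C_i:=C_{i,k+1}.$$

Then $Ux\in C_i$. The last constraint is active at $Ux$, so $U\nu_i\in N_{C_i}(Ux)$. With $f_i=\frac{\alpha_i}2\|\cdot\|^2$, we obtain $Ub_i\in\nabla f_i(Ux)+N_{C_i}(Ux)$ and $\sum_iUb_i=0$. Hence the instance with $T_i=P_{C_i}$ has solution $Ux$ and belongs to $\mathcal P(G,R)$.

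Calls to $f_i$ and $\nabla f_i$ reveal nothing about $U$, and $J_i(r,m)=P_{C_i}(r/(\alpha_i+m))$. We may therefore assume that all calls are projections.

*A modified run.* Run the method with the same seed, but answer its calls at the $j$th visit of participant $i$ by projecting onto $C_{i,j}$. All vectors $a_{i',l}$ used at visits $u\le v$ lie in the range of $P_v$. Thus an answer $z$ at visit $v$ is a function of the seed and the restriction of $U$ to that range. It also satisfies $\|z\|\le R$.

Suppose that $v$ is the $j$th visit of $i$. For $l>j$, we have $P_v(a_{i,l}-a_{i,j})=0$. The number of calls is bounded independently of $d$. Proposition 2.3, Chebyshev's inequality, and a union bound therefore show that, with probability tending to $1$ as $d\to\infty$, every answer of the modified run satisfies

$$\langle U(a_{i,l}-a_{i,j}),z\rangle\le\delta\qquad(l>j).$$

On this event, $\langle Ua_{i,l},z\rangle\le c_{i,j}+\delta\le c_{i,l}$ for all $l>j$, so $z\in C_i$. Since $C_i\subset C_{i,j}$, the point $z$ is also the projection of the query onto $C_i$. Induction over the calls shows that the modified and true runs coincide on this event.

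*The output.* Let $\tilde x$ be the projection of the modified run's output onto the ball of radius $R$. This projection does not increase the distance to $Ux$. The point $\tilde x$ depends on $U$ only through its restriction to the range of $P_\infty$, which is orthogonal to $y_\infty$. Hence $\langle\tilde x,Uy_\infty\rangle\to0$ in probability by Proposition 2.3. Moreover,

$$\|\tilde x-Ux\|\ge\frac{\langle Ux-\tilde x,Uy_\infty\rangle}{\|y_\infty\|}=\|y_\infty\|-\frac{\langle\tilde x,Uy_\infty\rangle}{\|y_\infty\|}.$$

The error of the true run, averaged over $U$ and the seed, thus has lower limit at least $\|y_\infty\|$ as $d\to\infty$. The worst-case expected error is at least this average. ∎

Lemma 3.1 gives $\operatorname{Err}(V)\le E^*$, and Lemmas 3.2 and 3.3 give the reverse inequality. This proves Theorem 3.1. ∎

*Remark* 3.1. On the instances whose $T_i$ are projections, Theorem 3.1 remains true if only calls to $\nabla f_i$ and $T_i$ are allowed. Indeed, $J_i(\cdot,m)$ is $(\alpha_i+m)^{-1}$-Lipschitz and $J_i(b_i+mx^\star,m)=x^\star$. The finitely many points of Algorithm 3.1 are therefore bounded uniformly on the class and depend in a Lipschitz way on errors in Step 1. Projected gradient iterations approximate each of them at a uniform linear rate.

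*Remark* 3.2. The upper bounds for Algorithm 3.1 and for step (P) use only Proposition 2.1(i). The same minimax formulas therefore hold for finding a zero of $\sum_iB_i$, where each $B_i$ is maximal monotone and $\alpha_i$-strongly monotone and is accessed through $(B_i+m\,\mathrm{Id})^{-1}$, $m>-\alpha_i$. In this model, projection onto an intersection of convex sets is exactly as hard as the general inclusion.

### 3.2. Proof of Theorem 3.2

Dividing every $f_i$ by $\mu$ divides the multipliers by $\mu$. We may therefore assume that $\mu=1$.

**Lemma 3.4.** *For any family $b$, whether or not its sum is zero, the maximum in* (3.4) *is attained, and*

$$\Phi(V,b)=\inf_{(M,\rho)}\Phi_{M,\rho}(b)=\inf_{(M,\rho)}\tfrac12\big(\|M\mathbf 1\|_{\Lambda^{-1}}^2+\|b^\rho\|_{\Lambda^{-1}}^2\big).\tag{3.7}$$

*Proof.* Replacing $M$ by $sM$ multiplies the two squared norms by $s$ and $1/s$, respectively. Optimizing over $s>0$ proves the second equality.

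Identify the span of the $b_i$ with $\mathbb R^k$. Let $B(M,\rho)$ be the matrix whose $v$th row is $((M\mathbf 1)_v,\rho_vb_{i(v)})$, with columns numbered $0,\dots,k$. By Schur complements and the observation after Proposition 2.2, the last infimum in (3.7) equals the infimum of $\frac12\operatorname{tr}D$ subject to

$$\begin{pmatrix}M+M^\top&B(M,\rho)\\B(M,\rho)^\top&D\end{pmatrix}\succeq0.$$

Here $D$ is symmetric, $M$ is adapted, and $\rho$ is as in a design. Taking $M=\mathrm{Id}$ and $D$ large gives a strictly feasible point.

Write the dual variable as $\frac12\begin{pmatrix}Y&-Z\\-Z^\top&Z'\end{pmatrix}\succeq0$. The Lagrangian is

$$\tfrac12\operatorname{tr}\big((\mathrm{Id}-Z')D\big)+\sum_{u\le v}M_{vu}(Z_{v0}-Y_{vu})+\sum_v\rho_v\sum_{j=1}^kZ_{vj}(b_{i(v)})_j.$$

Its infimum is finite exactly when $Z'=\mathrm{Id}$ and $Y_{vu}=Z_{v0}$ for $u\le v$. These conditions and positive semidefiniteness say that $\begin{pmatrix}Y&Z\\Z^\top&\mathrm{Id}\end{pmatrix}$ is the Gram matrix of vectors $(p_v)$, a vector $e$, and the standard basis of $\mathbb R^k$, where $(e,p)$ is a flag. The infimum over $\rho$ is then the objective in (3.4). Proposition 2.2 completes the proof. ∎

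**Lemma 3.5.** $\liminf_{n\to\infty}n\operatorname{Err}(V^n)\ge\Phi(V,G)$.

*Proof.* Write $\Phi:=\Phi(V,G)$, and assume that $\Phi>0$. Take $b$ with $\operatorname{Gram}(b)=G$ and an optimal flag $(e,p)$. Put $\gamma_i:=\min_{i(v)=i}\langle p_v,b_i\rangle$, so that $\sum_i\gamma_i=\Phi$.

Fix $\epsilon>0$ and set

$$\theta_i:=\frac{(1+\epsilon)\gamma_i}{\Phi}-\frac{\epsilon}{I+1}.$$

Then $\sum_i\theta_i=1$. Choose an integer $k\ge(I+1)\max_i|\theta_i|/\epsilon$. For $0\le t<n$, put

$$c:=\frac{\Phi^2}{(1+\epsilon)^3n},\qquad h_t:=\frac c{t+k+1},\qquad\phi_t:=\sqrt{\frac{h_t}{t+k}},\qquad\psi_t:=\frac{(1+\epsilon)h_t}{\Phi\,\phi_t}.$$

Since $\phi_t^2=c/(t+k)-c/(t+k+1)$, we have $h_t=h_{n-1}+\sum_{s>t}\phi_s^2$. Also $\psi_t^2\le(1+\epsilon)^2c/\Phi^2$, so $\sum_t\psi_t^2\le1/(1+\epsilon)$.

Denote visit $v$ of period $t$ by $(t,v)$. In $H^n\oplus\mathbb R$, define

$$\begin{aligned}
x&:=(\phi_0e,\dots,\phi_{n-1}e,\sqrt{h_{n-1}}),\\
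y_{(t,v)}&:=(0,\dots,0,\phi_tp_v,\phi_{t+1}e,\dots,\phi_{n-1}e,\sqrt{h_{n-1}}),\\
y_\infty&:=(0,\dots,0,\sqrt{h_{n-1}}),\\
b_i'&:=(\psi_0b_i,\dots,\psi_{n-1}b_i,0)+(\alpha_i-\theta_i)x.
\end{aligned}$$

Condition (3.2) follows from the flag identities within a period and from disjointness of supports otherwise. For $y=y_{(t,v)}$ and $i=i(v)$, the relations $e\perp b_i$ and $\langle y,x\rangle=\|y\|^2$ give

$$\begin{aligned}
\langle y,b_i'\rangle-\alpha_i\|y\|^2&=\psi_t\phi_t\langle p_v,b_i\rangle-\theta_i\big(h_t+\phi_t^2\|p_v\|^2\big)\\
&\ge h_t\Big(\frac{\epsilon}{I+1}-\frac{|\theta_i|}{t+k}\Big)\ge0.
\end{aligned}$$

This is (3.3). Finally, $\|x\|^2=c/k$, $\sum_ib_i'=0$, and

$$\operatorname{Gram}(b')\preceq\frac G{1+\epsilon}+\frac ck(\alpha-\theta)(\alpha-\theta)^\top.$$

The vector $\alpha-\theta$ is orthogonal to $\mathbf 1$, the matrix $G$ is nondegenerate, and $c\to0$ as $n\to\infty$. Hence (3.1) holds for large $n$. Theorem 3.1 gives

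$$\operatorname{Err}(V^n)\ge\sqrt{h_{n-1}}=\frac{\Phi}{(1+\epsilon)^{3/2}\sqrt{n(n+k)}}.$$

Let $n\to\infty$ and then $\epsilon\to0$. ∎

We now analyze Algorithm 3.2. Its errors are $\delta:=x^\star-z$ and $\beta:=b^\rho-w$, and $\sum_v\beta_v=0$. Put $\ell:=0$ for step (P) and $\ell:=L$ for step (G).

Let $\mathcal E$ be a quadratic form on $\mathbb R\times\mathbf 1^\perp$. Given the parameters $(\omega,A)$ of a period, put $\Omega:=\operatorname{diag}(\omega)$ and

$$\begin{aligned}
F(\delta,\beta,d):={}&\mathcal E(\delta,\beta)-2\langle\Omega\beta+Ad,\mathbf 1\delta-d\rangle\\
&+\sum_v\omega_v\Big(2\alpha_v\|\delta-d_v\|^2-\frac\ell2\|d_v\|^2\Big).
\end{aligned}\tag{3.8}$$

Define

$$\mathcal E^+(\delta,\beta):=F(\delta,\beta,0)=\mathcal E(\delta,\beta)-2\langle\omega^\top\beta,\delta\rangle+2\sum_v\omega_v\alpha_v\|\delta\|^2.\tag{3.9}$$

Call $(\omega,A)$ *admissible for $\mathcal E$* if $F$ is positive semidefinite and $\mathcal E^+$ is positive definite. In that case we choose

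$$\Gamma d:=\operatorname*{argmin}_{(\delta,\beta)\in\mathbb R\times\mathbf 1^\perp}F(\delta,\beta,d),$$

which is linear in $d$.

**Lemma 3.6.** *After an admissible period, the new errors satisfy $\mathcal E^+(\delta^+,\beta^+)\le\mathcal E(\delta,\beta)$.*

*Proof.* Put $g_v:=r_v-m_vd_v=w_v-(Ad)_v/\omega_v$. We claim that

$$\langle b^\rho_v-g_v,x^\star-x_v\rangle\ge\alpha_v\|x^\star-x_v\|^2-\frac\ell4\|d_v\|^2.\tag{3.10}$$

For step (P), we have $g_v\in\nabla f_v(x_v)+N_{C_v}(x_v)$, and Proposition 2.1(i) applies.

For step (G), put $\varphi:=f_v-\frac{\alpha_v}2\|\cdot\|^2$ and $\Delta:=\nabla\varphi(x^\star)-\nabla\varphi(z)$. The projection gives $g_v\in\nabla\varphi(z)+\alpha_vx_v+N_{C_v}(x_v)$. By monotonicity of the normal cone, the left-hand side of (3.10) is at least

$$\alpha_v\|x^\star-x_v\|^2+\langle\Delta,x^\star-z-d_v\rangle.$$

By Proposition 2.1(ii), the last inner product is at least $\|\Delta\|^2/L-\|\Delta\|\|d_v\|\ge-L\|d_v\|^2/4$. This proves (3.10).

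Multiply (3.10) by $2\omega_v$ and sum over $v$. Since $\Omega(b^\rho-g)=\Omega\beta+Ad$ and $x^\star-x_v=\delta-d_v$, we obtain $F(\delta,\beta,d)\le\mathcal E(\delta,\beta)$. Completing the square gives

$$F(\delta,\beta,d)=\mathcal E^+\big((\delta,\beta)-\Gamma d\big)+F(\Gamma d,d)\ge\mathcal E^+(\delta^+,\beta^+).\qquad∎$$

*Proof of Theorem* 3.2. Fix a design $(M,\rho)$ and put $a:=M\mathbf 1$. Expanding the squares shows that

$$-2\langle\beta+M\eta,\mathbf 1\xi-\eta\rangle=\|\beta+a\xi-\Lambda(\mathbf 1\xi-\eta)\|_{\Lambda^{-1}}^2-\|\beta+a\xi\|_{\Lambda^{-1}}^2.\tag{3.11}$$

For a scale $t>0$, we use the variables $\xi:=t\delta$ and $\eta:=td$. Since $\mathbf 1^\top a=\frac12\mathbf 1^\top\Lambda\mathbf 1>0$, rescaling $M$ gives $\|a\|_{\Lambda^{-1}}$ any prescribed positive value without changing $\Phi_{M,\rho}$.

*Part* (iii). Scale $M$ so that $\|a\|_{\Lambda^{-1}}=1$. Define $t_0:=1/3$ and $t_{n+1}^2:=t_n^2+t_n$. In period $n$, use $\omega=t_n\mathbf 1$, $A=t_n^2M$, and

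$$\mathcal E_n(\delta,\beta):=2\|\beta\|_{\Lambda^{-1}}^2+2t_n^2\|\delta\|^2.$$

We have $\mathcal E_n\ge\|\beta+at_n\delta\|_{\Lambda^{-1}}^2$ and $\ell=0$, so (3.11) gives $F\ge0$. By (3.9), $\mathcal E_n^+=\mathcal E_{n+1}$. Lemma 3.6 yields

$$t_n^2\|z_n-x^\star\|^2\le\Phi_{M,\rho}(b)^2+\|x^\star\|^2/9.$$

Since $t^2+t\ge(t+1/3)^2$ for $t\ge1/3$, we have $t_n\ge(n+1)/3$. This proves (iii).

*Part* (ii): *main periods.* Fix $\epsilon\in(0,1)$ and scale $M$ so that $\|a\|_{\Lambda^{-1}}^2=1-\epsilon$. Choose $\tau\in-\Lambda^{-1}a+\mathbb R\mathbf 1$ with $\sum_v\tau_v\alpha_v=1/2$. Put $Q(\beta):=\|\beta\|_{\Lambda^{-1}}^2+\epsilon\|\beta\|^2$ and

$$\begin{aligned}
\mathcal E_t(\delta,\beta)&:=Q(\beta)-2t\langle\tau^\top\beta,\delta\rangle+t^2\|\delta\|^2\\
&\phantom{:}=\|\beta+a\xi\|_{\Lambda^{-1}}^2+\epsilon(\|\beta\|^2+\|\xi\|^2).
\end{aligned}\tag{3.12}$$

A *main period* at scale $t$ uses $\omega=t\mathbf 1+\tau$ and $A=t^2M$. By (3.9), $\mathcal E_t^+=\mathcal E_{t+1}$. By (3.11), the form $F$, written in the variables $(\xi,\beta,\eta)$, converges as $t\to\infty$ to

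$$\epsilon(\|\beta\|^2+\|\xi\|^2)+\|\beta+a\xi-\Lambda(\mathbf 1\xi-\eta)\|_{\Lambda^{-1}}^2.$$

This is a positive definite form in finitely many real variables. Hence there is $t_0>0$ such that, for all $t\ge t_0$, the weights are positive and the main period is admissible for $\mathcal E_t$.

*Closing periods.* We remove the mixed term in (3.12) with a fixed number $k$ of further periods. Choose $\kappa\in-\tau+\mathbb R\mathbf 1$ with positive entries. Keeping $t$ fixed, use $\omega=(t/k)\kappa$ and $A=(t^2/k)\mathrm{Id}$. By (3.9), the form after $j\le k$ closing periods is

$$\mathcal E_{t,j}=Q(\beta)-2t\Big(1-\frac jk\Big)\langle\tau^\top\beta,\delta\rangle+\Big(t^2+\frac{2jt}k\sum_v\kappa_v\alpha_v\Big)\|\delta\|^2.$$

It dominates a convex combination of $\mathcal E_t$ and $Q(\beta)+\|\xi\|^2$. In particular, $\mathcal E_{t,j}\ge\epsilon(\|\beta\|^2+\|\xi\|^2)$. The corresponding form (3.8) satisfies

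$$kF\ge k\epsilon(\|\beta\|^2+\|\xi\|^2)-2\langle\operatorname{diag}(\kappa)\beta+\eta,\mathbf 1\xi-\eta\rangle-\frac\ell{2t}\sum_v\kappa_v\|\eta_v\|^2.$$

The first two terms on the right reduce to $2\|\eta\|^2$ when $\xi=0$ and $\beta=0$. Their sum is therefore positive definite for a sufficiently large $k$, independent of $t$. With this $k$, all closing periods are admissible once $t$ is large. At the end, $\mathcal E_{t,k}\ge t^2\|\delta\|^2$.

*The complete run.* First perform $\lceil\sqrt n\rceil$ main periods, starting at scale $t_0$. By Lemma 3.6 and (3.12), the resulting point $z'$ satisfies $\|z'-x^\star\|=O(n^{-1/2})$ uniformly on the class.

Keep $z'$, reset $w$ to $0$, and restart at scale $t_0$. Perform $n-\lceil\sqrt n\rceil-k$ main periods followed by $k$ closing periods. (The single reset of $w$ is counted as part of the choice of parameters.) With $t=t_0+n-\lceil\sqrt n\rceil-k$, Lemma 3.6 gives

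$$t^2\|z_n-x^\star\|^2\le\mathcal E_{t_0}(x^\star-z',b^\rho)\le\frac{\Phi_{M,\rho}(G)^2}{1-\epsilon}+\epsilon\operatorname{tr}G+o(1),$$

again uniformly. Here $t/n\to1$. By Lemma 3.4, we can first choose the design so that $\Phi_{M,\rho}(G)$ is arbitrarily close to $\Phi(V,G)$, and then choose $\epsilon$ arbitrarily small. This proves (ii). Part (i) follows from (ii) and Lemma 3.5. ∎

## 4. Application to networks composed of subnetworks

### 4.1. Fixed processing orders

As in [11], divide the users into $S$ subnetworks of sizes $I_1,\dots,I_S$, and fix an order in each. One round is a schedule $V$ consisting of $S$ mutually incomparable chains and a separate visit of the operator.

For an ordered family $(b_1,\dots,b_k)$, put $B_0:=0$ and $B_j:=b_1+\dots+b_j$. For a probability vector $\lambda=(\lambda_0,\dots,\lambda_k)$, let $\bar B:=\sum_j\lambda_jB_j$, and let $X_\lambda:\mathbb R^{k+1}\to H$ have columns $\sqrt{\lambda_j}(B_j-\bar B)$. Define

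$$\Psi(b_1,\dots,b_k):=\max_\lambda\|X_\lambda\|_1.$$

Thus $\Psi$ is the largest possible sum of the principal standard deviations of a random partial sum. This functional of a point set also arises in private mean estimation [16]. It is subadditive, and $\Psi(b_1)=\|b_1\|/2$.

**Theorem 4.1.** *For this schedule,*

$$\Phi(V,b)=\frac{\|b_0\|}2+\sum_{s=1}^S\Psi(b^{(s)}),$$

*where $b^{(s)}$ lists the multipliers of subnetwork $s$ in processing order. In particular, a broadcast round has the constant $\Phi_{\rm br}=\frac12\sum_i\|b_i\|$.*

*Proof.* Adapted matrices are block diagonal, with one block per chain. The last expression in (3.7) is therefore additive over the chains. It remains to prove $\Phi=\Psi$ for a chain $1<\dots<k$.

Given a flag, put $p_0:=e$, $p_{k+1}:=0$, and $q_j:=p_j-p_{j+1}$ $(0\le j\le k)$. The flag identities hold if and only if the $q_j$ are pairwise orthogonal. Since their sum is $e$, the numbers $\lambda_j:=\|q_j\|^2$ form a probability vector. Using $e\perp\bar B$, we get

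$$\sum_{j=1}^k\langle p_j,b_j\rangle=\sum_{j=0}^k\langle q_j,B_j-\bar B\rangle=\operatorname{tr}(O^*X_\lambda)\le\|X_\lambda\|_1.$$

Here $O$ is the contraction with columns $q_j/\|q_j\|$, read as $0$ when $q_j=0$.

Conversely, fix $\lambda$. The unit vector $\sqrt\lambda$ lies in $\ker X_\lambda$. Extend the partial isometry in the polar decomposition of $X_\lambda$ to an isometry $O$ that maps $\ker X_\lambda$ into the orthogonal complement of the $b_j$. Let $q_j$ be $\sqrt{\lambda_j}$ times the $j$th column of $O$. Then $e:=O\sqrt\lambda$ and $p_j:=\sum_{l\ge j}q_l$ form a flag with value $\|X_\lambda\|_1$. ∎

If a period $V$ consists of $P$ rounds, we call $\Phi_{\rm br}/(P\,\Phi(V,G))$ its *acceleration factor*. By Theorem 3.2, this is the limiting ratio of the numbers of rounds that the best broadcast method and the best method for $V$ need to reach the same small error.

Subadditivity and the choice of $\lambda$ uniform on two consecutive indices give

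$$\tfrac12\max_j\|b_j\|\le\Psi(b_1,\dots,b_k)\le\tfrac12\sum_j\|b_j\|.$$

For fixed orders, the acceleration factor therefore lies between $1$ and $\max_sI_s$. The upper bound on $\Psi$ is attained by equal multipliers, and the lower bound by alternating multipliers $u,-u,u,\dots$.

We next consider the *isotropic* bound

$$G=\sigma^2\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}{I+1}\Big),\qquad\sigma>0.\tag{4.1}$$

These are the only nondegenerate bounds that are invariant under relabeling of the participants. For them, $\Phi_{\rm br}=\frac\sigma2\sqrt{I(I+1)}$.

**Corollary 4.1.** *Let $G$ be given by* (4.1)*, and suppose that each subnetwork has $K\ge2$ users and a fixed order. Then*

$$\Phi(V,G)=\sigma S\sqrt K\Big(\frac{\log K}{\pi}+O(1)\Big),$$

*with an absolute implied constant. As $K\to\infty$, the acceleration factor is asymptotic to $(\pi/2)\sqrt K/\log K$, uniformly in $S$.*

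*Proof.* Take $b_i=\sigma(\varepsilon_i-\bar\varepsilon)$, where the $\varepsilon_i$ are orthonormal and $\bar\varepsilon$ is their mean. For $K$ copies of $\bar\varepsilon$,

$$\Psi(\bar\varepsilon,\dots,\bar\varepsilon)=\frac K{2\sqrt{I+1}}\le\frac{\sqrt K}2.$$

By subadditivity and Theorem 4.1, it suffices to estimate $\Psi(\varepsilon_1,\dots,\varepsilon_K)$.

For the lower bound, take $\lambda$ uniform, and let $D$ be the $K\times(K+1)$ first-difference matrix. The matrix $Y:=\sqrt{K+1}\,X_\lambda$ satisfies $YD^\top=\mathrm{Id}$ and $Y\mathbf 1=0$. It is therefore the pseudoinverse of $D^\top$. The singular values of $D$ are $2\sin(\pi j/(2K+2))$, $1\le j\le K$. Hence

$$\|X_\lambda\|_1\ge\frac{\sqrt{K+1}}\pi\sum_{j=1}^K\frac1j\ge\frac{\sqrt K\log K}\pi.$$

For the upper bound, we use the square root factorization of the summation matrix (see [10]). Let $c_j:=4^{-j}\binom{2j}j$ be the Taylor coefficients of $(1-z)^{-1/2}$, and let $\Theta$ be the upper triangular Toeplitz matrix with first row $(c_0,\dots,c_{K-1})$. Then $\Theta^2=[B_1,\dots,B_K]$. Since $c_j^2\le1/(\pi j)$ for $j\ge1$, every column of $\Theta$ has squared norm at most $s_K:=1+(1+\log K)/\pi$.

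The matrix $X_\lambda$ is obtained from $[\sqrt{\lambda_j}B_j]_{j=0}^K$ by right multiplication by the projection $\mathrm{Id}-\sqrt\lambda\sqrt\lambda^\top$. Writing $\|\cdot\|_F$ for the Frobenius norm, we obtain

$$\|X_\lambda\|_1\le\|\Theta\|_F\,\big\|\Theta\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_K})\big\|_F\le\sqrt K\,s_K.\qquad∎$$

*Remark* 4.1. A design for (4.1) is useful even if nothing is known about the multipliers. Assign the participants to the positions of $V$ uniformly at random, once. The expected Gram matrix of the permuted multipliers is then (4.1) with $\sigma^2=I^{-1}\sum_i\|b_i\|^2$. Since $\Phi_{M,\rho}^2$ is linear in the Gram matrix, the bound in Theorem 3.2(iii) holds in expectation with $\Phi_{M,\rho}(G)$ in place of $\Phi_{M,\rho}(b)$.

### 4.2. Changing processing orders

Under (4.1), all fixed orders are equally good. Nevertheless, switching among them can destroy nearly all of the acceleration. The proof splits each round into two halves, as does the deterministic lower bound in [19].

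**Corollary 4.2.** *Let $G$ be given by* (4.1)*, and suppose that each subnetwork has the same even number $K$ of users. Let the period $V$ consist of $P=(K!)^S$ consecutive rounds, in which every combination of processing orders occurs once. Then the acceleration factor is at most*

$$2\sqrt{\frac{K+1}{K-1}}<4.$$

*Proof.* Use $b_i=\sigma(\varepsilon_i-\bar\varepsilon)$ as above. Put $\chi_{r,i}:=1$ if user $i$ is in the first half of its subnetwork in round $r$, and $\chi_{r,i}:=-1$ otherwise. The vector $u_r:=\sum_{i=1}^I\chi_{r,i}\varepsilon_i$ has coordinate sum zero. It therefore lies in the span of the $b_i$, and $\langle u_r,b_i\rangle=\sigma\chi_{r,i}$ for each user $i$.

The average of $\chi_{r,i}\chi_{r,j}$ over $r$ is $-1/(K-1)$ for distinct users of one subnetwork, and it is $0$ for users of different subnetworks. Thus

$$\sum_ru_ru_r^\top\preceq\frac{PK}{K-1}\,\mathrm{Id}.$$

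Put $c:=\sqrt{1-1/K}/(4P)$ and

$$(\lambda_1,\lambda_2,\lambda_3):=\frac1{4P}(1,2,1),\qquad(s_1,s_2,s_3):=(-1,2,-1).$$

Let $Z$ have columns $cs_ju_r/\sqrt{\lambda_j}$, indexed by $(r,j)$. Then $ZZ^*=16Pc^2\sum_ru_ru_r^\top\preceq\mathrm{Id}$. Hence

$$O:=\begin{pmatrix}Z\\(\mathrm{Id}-Z^*Z)^{1/2}\end{pmatrix}$$

is an isometry into $\operatorname{span}\{b_i\}\oplus\mathbb R^{3P}$. Let $q_{r,j}$ be $\sqrt{\lambda_j}$ times its $(r,j)$th column. These vectors are pairwise orthogonal, and the component of $q_{r,j}$ in $\operatorname{span}\{b_i\}$ is $cs_ju_r$. Their sum $e$ is therefore a unit vector orthogonal to all $b_i$.

For a visit $v$ in round $r$, start with $\sum_{r'>r}\sum_jq_{r',j}$. Define $p_v$ by adding $q_{r,2}+q_{r,3}$ for a user in a first half, $q_{r,3}$ for a user in a second half, and nothing for the operator. If $u\le v$, every summand of $p_v$ is a summand of $p_u$. Hence $(e,p)$ is a flag.

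At every visit of a user, $\langle p_v,b_{i(v)}\rangle=c\sigma$. At every visit of the operator, this inner product is $0$. Consequently,

$$P\,\Phi(V,G)\ge\frac{\sigma I}4\sqrt{1-\frac1K}.$$

Divide $\Phi_{\rm br}=\frac\sigma2\sqrt{I(I+1)}$ by this bound and use $I\ge K$. ∎

## 5. Conclusion and future work

We determined the minimax error on the classes $\mathcal P(G,R)$ for every prescribed finite schedule, in a model where participants can project onto their sets or solve their own proximal subproblems. One semidefinite program supplies both the hard instances and the coefficients of optimal methods. For periodic schedules, we found the exact leading constant and a method with bounded memory that approaches it. In the networks of [11], this constant is governed by the partial sums of the multipliers along each subnetwork. For isotropic bounds, keeping the orders fixed gives an acceleration that grows with the size of the subnetworks, whereas cycling through all orders does not.

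Three questions remain. First, our lower bounds allow the instance to depend on the schedule. They do not cover orders that are chosen adaptively or drawn at random after the instance is fixed, and the exact minimax error in those models is not determined here. Second, for mappings that are not projections, we count communication but not the evaluations of $T_i$ needed to solve (2.1). Third, we place no limit on the number of vectors in a message, and it would be useful to know how such a limit changes the optimal constant.
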